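# Three Pursuers or Unboundedly Many: Guarding a Plane in Three-Dimensional Space with a Common Smooth Velocity Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a reach-avoid differential game in which pursuers guard a plane in three-dimensional space against one evader by point capture. All players have the same velocity set, a convex body with smooth, positively curved boundary and the origin in its interior. The pursuers start on the plane or on the evader's side of it. When the velocity set is a centered ball, every winning team is known to contain a winning coalition of at most three. We determine how far this extends. Either three pursuers always suffice or no fixed number does, and the first case occurs exactly when the velocity set satisfies a curvature inequality of Ma–Trudinger–Wang type. When the inequality fails, we construct, for every small $\eta$, a winning team in which five members together beat the evader to every point of the plane by time $\eta$, yet every winning coalition has at least $c\log(1/\eta)$ members. This happens for every origin-symmetric velocity set in our class other than an ellipsoid. It also happens for a ball in any constant wind that is slower than the players and has a downward component. In an updraft three pursuers suffice, even after a small smooth perturbation of the velocity set.

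## I. INTRODUCTION

In a reach-avoid differential game, an evader tries to enter a goal region and a team of pursuers tries to intercept it first. The basic question is Isaacs' game of kind [1], which asks for the barrier between the two winning regions. Numerical Hamilton–Jacobi methods [2] are limited to very few players, so large games are solved by splitting the team into small coalitions. This is exact only if a small coalition can do whatever the whole team can.

Yan, Shi and Zhong [3] carried out this program for equal-speed players and a target plane in three-dimensional space. Their construction has two features. The pursuers win exactly when the *evasion space*, the set of points that the evader can reach first, misses the plane. Moreover, the winning region of any team is the union of those of its triples. The associated game of degree was studied in [4].

These features have since been established much more widely for isotropic motion. Three pursuers suffice for heterogeneous speeds and capture radii [5], and the geometric solution is valid for convex targets [6], [7]. For a planar game in a constant flow, two pursuers suffice under suitable assumptions [8]. Zhao and Ji [9] derived such bounds from Helly's theorem. They also showed that coalitions can be unbounded when the pursuers are much slower than the evader, or when the target has many pieces or is cut up by obstacles.

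This paper keeps the identical players, the empty space and the single plane of [3], and changes the velocity set. Anisotropy is natural in three dimensions, since vehicles climb, cruise and descend at different speeds and the medium may move. We assume throughout that the velocity set is smooth and positively curved with the origin in its interior, and that no pursuer starts below the plane.

There are three contributions. First, we give a curvature condition under which both features of [3] hold (Theorem 1). Second, we prove that both fail whenever the condition fails, with a logarithmic lower bound on the size of winning coalitions (Theorem 2). Third, we evaluate the condition. It fails in every downdraft and holds on an open set of velocity sets around each updraft (Theorem 3). Among origin-symmetric velocity sets, it holds only for ellipsoids (Theorem 4).

The condition has the form of the weak Ma–Trudinger–Wang condition of optimal transport [10], as extended to generated Jacobian equations in [11]. The idea that such an inequality expresses a hidden convexity is due to Loeper [12], and Lemmas 1 and 2 are versions of it. Theorem 4 is related to the classical characterization of ellipsoids by flat bisectors [13], but its hypothesis involves only one plane.

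Section II formulates the problem, and Section III develops the geometry of the evasion space. The upper and lower bounds are proved in Section IV. Section V lists what remains open.

## II. PROBLEM DESCRIPTION

### A. Reach-Avoid Games with a Common Velocity Set

Write $x_z$ for the height of $x\in\mathbb R^3$, $e_z$ for the upward unit vector, and $|\cdot|$ for the Euclidean norm. The target plane is $\mathcal T=\{x_z=0\}$. An evader $E$ and finitely many pursuers $P_i$ move in $\mathbb R^3$ by
$$\dot E=e(t)\in K,\qquad \dot P_i=u_i(t)\in K,$$
with measurable controls. Initially $E_z>0$, $(P_i)_z\ge0$ and $P_i\ne E$. The following assumption is in force throughout.

**Assumption 1.** $K$ is compact and convex, contains $0$ in its interior, and has a $C^\infty$ boundary of positive Gaussian curvature.

Capture means $P_i=E$ for some $i$. The evader wins if it arrives at $\mathcal T$ without being captured before or at arrival, since it can then continue below the plane. A team of pursuers *wins* if it has a non-anticipative strategy that prevents this for every control of the evader. Such a strategy may use the evader's current control.

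As in [9], we allow less than full speed and award ties to the pursuers. With these conventions, the game of [3] corresponds to the unit ball.

### B. Problems

A *coalition* is a subset of a team, playing without the other members. The *coalition number* $\kappa(K)$ is the least $N$ such that every winning team, from any initial state, contains a winning coalition of at most $N$ members. If there is no such $N$, then $\kappa(K)=\infty$.

**Problem 1** (Coalition size). What is $\kappa(K)$? For which $K$ does the evasion space determine the winner?

## III. PRELIMINARIES

### A. Evasion Space

Let $\gamma(x)=\min\{t\ge0:x\in tK\}$. The travel time from $x$ to $y$ is $d(x,y)=\gamma(y-x)$, and it satisfies the triangle inequality. For $x\ne0$ put $n(x)=\nabla\gamma(x)$ and $\hat n(x)=n(x)/|n(x)|$. Homogeneity and convexity give
$$n(x)\cdot x=\gamma(x),\qquad n(x)\cdot h\le\gamma(h),\qquad \gamma(x+h)\ge\gamma(x)+n(x)\cdot h.\tag{1}$$

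For $y\in\mathcal T$ let
$$f_P(y)=d(P,y)-d(E,y).$$
The evasion space (ES) meets $\mathcal T$ in the set where all $f_{P_i}$ are positive. A team *passes the ES test* if $\min_if_{P_i}\le0$ on $\mathcal T$. It passes *with margin* $\eta$ if $\min_if_{P_i}\le-\eta$ on $\mathcal T$.

A team that fails the test loses. Indeed, the evader flies straight to a point where all $f_{P_i}>0$, and a pursuer that met it on the way could reach that point at the same time.

We view the ES through the normals of $K$. Let
$$\Sigma=\partial K\cap\{x_z<0\},\qquad \mathcal N=\hat n(\Sigma).$$
The set $\mathcal N$ is a domain in the unit sphere bounded by a smooth simple closed curve. For fixed $E$, the map $y\mapsto\hat n(y-E)$ is a diffeomorphism from $\mathcal T$ onto $\mathcal N$. We use it to regard $f_P$ as a function on $\mathcal N$. The formula
$$f_P(y)=\int_0^1n\big(y-E+\theta(E-P)\big)\cdot(E-P)\,d\theta$$
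shows that $f_P$ extends continuously to $\overline{\mathcal N}$.

Put $\mathcal G_P=\{f_P>0\}\cap\mathcal N$. An evader with velocity $v\in\Sigma$ lands at time $E_z/|v_z|$, so
$$\hat n(v)\in\mathcal G_P\iff\gamma(v+|v_z|q)>1,\qquad q=(E-P)/E_z.\tag{2}$$

A subset of the sphere is called *convex* if the cone over it is convex. Inside an open hemisphere this is ordinary convexity in the gnomonic chart, which maps great circles to lines.

### B. Curvature Condition

Let $\pi$ be the orthogonal projection onto $\mathcal T$, let $K^\circ$ be the polar body of $K$, and put $D=\pi K^\circ$. The map $n$ is a diffeomorphism from $\partial K$ onto $\partial K^\circ$, and $v$ is an outer normal of $K^\circ$ at $n(v)$. Hence $v\mapsto\pi n(v)$ is a homeomorphism from $\overline\Sigma$ onto $D$ and a diffeomorphism from $\Sigma$ onto $\operatorname{int}D$. Denote its inverse by $v(p)$, and define
$$a(p,\xi)=\xi^{\mathsf T}\,\nabla^2\gamma(v(p))\,\xi,\qquad p\in D,\ \xi\in\mathcal T.$$

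**Condition (MTW).** For every nonzero $\xi\in\mathcal T$, the function $a(\cdot,\xi)$ is concave on every segment in $D$ orthogonal to $\xi$.

**Lemma 1** (Curvature of the ES boundary). *Let $E_z>0$, $P_z\ge0$, $P\ne E$ and $f_P(y_0)=0$. Put $p_0=\pi n(y_0-E)$ and $p_1=\pi n(y_0-P)$. Then $\nabla f_P(y_0)=p_1-p_0\neq0$. At this point, the geodesic curvature of the curve $\{f_P=0\}\subset\mathcal N$, counted positive towards $\mathcal G_P$, is a positive multiple of*
$$\Delta=a(p_0,\xi)+\nabla_pa(p_0,\xi)\cdot(p_1-p_0)-a(p_1,\xi),$$
*where $\xi\in\mathcal T$ is a unit vector orthogonal to $p_1-p_0$.*

*Proof.* After a translation and a dilation, $y_0=0$, $E=-v(p_0)$ and $P=-v(p_1)$. Since $P\ne E$, we have $p_1\ne p_0$.

Let $p_\theta=p_0+\theta(p_1-p_0)$. At $y=0$, the function $y\mapsto\gamma(v(p_\theta)+y)$ has value $1$, gradient $p_\theta$ and Hessian form $a(p_\theta,\cdot)$. Its derivative in $\theta$ at $\theta=0$ is
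$$\ell(y)=n(y-E)\cdot\tfrac{d}{d\theta}v(p_\theta)\big|_{\theta=0}.$$
Thus $f_P-\ell$ has zero value and gradient at $0$, and its second derivative in the direction $\xi$ is $-\Delta$.

In $\mathcal N$, the curve $\ell=0$ lies on a great circle tangent to the curve $f_P=0$. Parametrize it by $y(s)$ with $y'(0)=\xi$. Then $f_P(y(s))=-\Delta s^2/2+o(s^2)$. The geodesic curvature of a level curve is minus the second derivative along its unit-speed tangent great circle, divided by the length of the gradient. This proves the claim. ∎

Every pair of distinct points $p_0\in\operatorname{int}D$ and $p_1\in D$ arises in Lemma 1. So (MTW) holds if and only if all these curvatures are nonnegative. Since concavity is local, it is enough to check this when $|E-P|/E_z$ is small.

### C. Convexity of the Evasion Space

**Lemma 2** (Convexity). *If (MTW) holds, then $\mathcal N$ is convex and lies in an open hemisphere. Moreover, $\mathcal G_P$ is convex whenever $E_z>0$ and $P_z\ge0$.*

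*Proof.* We use a touching principle. Suppose a segment lies in the closure of an open set $O$ and has both ends in $O$. Suppose also that $O$ is convex near each point of $\partial O$ on the segment. Then the segment lies in $O$. Indeed, its first boundary point would lie strictly between an interior point and a closure point of a convex set, which is impossible.

*The domain.* Fix $v^*\in\partial K\cap\mathcal T$. For $v\in\partial K$ near $v^*$, define $L(v)>0$ by $v-L(v)v^*\in\partial K$. The function $\chi(v)=-v_z/L(v)$ is smooth near $v^*$ and has nonzero differential there. By (2) with $q=-v^*/\varepsilon$, the set $\{\chi>\varepsilon\}$ agrees locally with $\mathcal G_P$ for a pursuer at the evader's height. Apply Lemma 1 and let $\varepsilon\downarrow0$. It follows that $\partial\mathcal N$ has nonnegative curvature towards $\mathcal N$.

The open cone $\Gamma$ over $\mathcal N$ is therefore locally convex at every boundary point except possibly $0$. Fix $x\in\Gamma$. The set of $x'\in\Gamma$ not on the ray opposite to $x$ is connected. Within it, the property $[x,x']\subset\Gamma$ is open, and it is closed by the touching principle. So it always holds. Hence $\overline\Gamma$ is convex, and so is its interior $\Gamma$.

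Since $\overline\Gamma\ne\mathbb R^3$, there is a vector $m$ with $m\cdot\hat n<0$ on $\mathcal N$. As $-e_z\in\mathcal N$, we have $m_z>0$.

*The sets $\mathcal G_P$.* By (1), $f_{P+sm}\ge f_P$ for $s\ge0$. Also, $f_{P+sm}\to\infty$ uniformly on compact subsets of $\mathcal N$ as $s\to\infty$. Suppose a great-circle arc in $\mathcal N$ has its ends in $\mathcal G_P$ but is not contained in $\mathcal G_P$. Then for some $s\ge0$ the minimum of $f_{P+sm}$ on the arc is exactly $0$. The values at the ends are positive, so $P+sm\ne E$. Lemma 1 and the touching principle, applied to $\mathcal G_{P+sm}$, give a contradiction. ∎

The extreme case of Lemma 2 is rigid.

**Lemma 3** (Hemisphere case). *Suppose (MTW) holds and $\mathcal N$ is a hemisphere. After a linear change of coordinates preserving the upper half-space, $K\cap\{x_z\le0\}$ is the lower half of a unit ball centered on $\mathcal T$, and $K$ lies in the vertical cylinder over $K\cap\mathcal T$.*

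*Proof.* Linear changes act linearly on normals, so they preserve the conclusions of Lemma 2. Fixing $\mathcal T$ and sending $m$ to $e_z$ makes $\mathcal N$ the lower hemisphere. The tangent planes along $\partial K\cap\mathcal T$ are then vertical, so $K$ lies in the stated cylinder. The surface $\Sigma$ is a graph $z=-\phi(y)$ with $\phi$ positive and strictly concave. Up to sign, $\nabla\phi$ is the gnomonic chart of $\mathcal N$, and its range is all of $\mathbb R^2$.

Fix a horizontal unit vector $\omega$. Where $\partial_\omega\phi(y)>0$, define the chord length $L(y)>0$ by $\phi(y+L\omega)=\phi(y)$. Elsewhere put $L=0$. By (2) with $q=s\omega$ and Lemma 2, the set $\{L<s\phi\}$ is convex in the chart for every $s>0$. It contains the half-plane $\{\partial_\omega\phi\le0\}$, and it is not the whole plane because $L/\phi$ is unbounded. So it is a half-plane $\{\partial_\omega\phi<\mu(s)\}$. By Lemma 1 its boundary is $\{L=s\phi\}$. Hence
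$$\partial_\omega\phi=\mu(L/\phi)\quad\text{wherever }\partial_\omega\phi>0.\tag{3}$$

To find $\mu$, take a point of $\partial K\cap\mathcal T$ at which $\omega$ is tangent. The second fundamental form there is positive definite. It is diagonal in the basis $\omega,e_z$, because the tangent planes along $\partial K\cap\mathcal T$ are vertical. Cut $K$ parallel to the tangent plane at depth $\varepsilon$, and dilate the section by $\varepsilon^{-1/2}$. As $\varepsilon\to0$, these curves converge in $C^1$ to an ellipse $kx^2+z^2=\text{const}$, where $x$ is the coordinate along $\omega$ and $k=k(\omega)>0$.

Relation (3) is invariant under dilation, so it passes to the ellipse. On the ellipse, $\phi\,\partial_\omega\phi=kL/2$. Thus $\mu(s)=ks/2$. The same argument applies to $-\omega$, with the same $k$.

Now restrict $\phi^2$ to any line parallel to $\omega$. Let $x_-(h)<x_+(h)$ be the solutions of $\phi^2=h$. We have shown that
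$$(\phi^2)'(x_\mp)=\pm k\,(x_+-x_-).$$
So $x_-+x_+$ has zero derivative in $h$ and equals a constant $2x_0$. It follows that $(\phi^2)'(x)=-2k(x-x_0)$.

Therefore $\partial_\omega^2(\phi^2)\equiv-2k(\omega)$ for every $\omega$, and $\phi^2$ is a strictly concave quadratic polynomial. A linear change in $y$ and a scaling of $z$ turn it into $1-|y-w|^2$ for some $w\in\mathcal T$. ∎

## IV. COALITIONS AND WINNING SUBSPACES

### A. When Three Pursuers Suffice

We use Cardaliaguet's characterization of discriminating domains [14], specialized to our dynamics. Let $W$ be a closed set of states $X=(E,P_1,\dots,P_N)$. A vector $\nu=(\nu_E,\nu_1,\dots,\nu_N)$ is a *proximal normal* at $X\in W$ if $\nu\cdot(X'-X)\le C|X'-X|^2$ for some $C$ and all $X'\in W$. Suppose every proximal normal satisfies
$$\max_{e\in K}\nu_E\cdot e+\sum_i\min_{u_i\in K}\nu_i\cdot u_i\le0.\tag{4}$$
Then, from every state in $W$, the pursuers have a non-anticipative strategy that keeps the state in $W$ forever.

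**Theorem 1** (Three pursuers). *If (MTW) holds, then a team wins if and only if it passes the ES test, and $\kappa(K)=3$.*

*Proof.* We first show that a team passing the test wins.

*Case 1: $\mathcal N$ is a hemisphere.* The test says that
$$(E+tK)\cap\mathcal T\subset\bigcup_i(P_i+tK)\quad\text{for all }t\ge0.$$
This is unchanged in a frame moving horizontally at constant velocity. By Lemma 3 we may therefore assume that the lower half of $K$ is the lower half of the centered unit ball, and that $K$ lies in the cylinder over the unit disc. Travel times from above to $\mathcal T$ are then Euclidean distances.

We adapt the classical mirror strategy. Let $\tilde E$ start at $E$, copy its horizontal velocity, and have vertical velocity $\min(\dot E_z,0)$. Its Euclidean speed is at most $1$. Let $\tilde P_i$ be the reflection of $\tilde E$ in the initial perpendicular bisector of $E$ and $P_i$, until $\tilde E$ first touches that plane. From then on let $\tilde P_i=\tilde E$.

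Pursuer $i$ takes the horizontal position of $\tilde P_i$ and the height $\max\{0,\min_{s\le t}\tilde P_i(s)_z\}$. Its velocity lies in the lower half-ball, so it is admissible.

When $E$ reaches $\mathcal T$, the point $\tilde E$ is on or below $\mathcal T$. By the test, it has touched some bisector. The corresponding pursuer has height $0$ and the horizontal position of $E$, so capture occurs.

*Case 2: $\mathcal N$ is not a hemisphere.* The closed cone over $\mathcal N$ contains no line, since otherwise it would be a wedge and $\partial\mathcal N$ would have corners. So we can choose $m$ with $m\cdot\hat n<0$ on all of $\overline{\mathcal N}$.

Let $W$ consist of the states in which some $P_i=E$, together with those in which all heights are nonnegative and $\min_if_{P_i}\le0$ on $\mathcal T$. This set is closed. If a state in $W$ has $E\in\mathcal T$, taking $y=E$ shows that the evader is captured. It therefore suffices to verify (4).

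Let $\nu$ be a proximal normal at $X\in W$. We use only the following consequence of the definition:
$$X+\varepsilon V\in W\text{ for all small }\varepsilon>0\quad\Longrightarrow\quad\nu\cdot V\le0.\tag{5}$$
Let $e^*$ maximize $\nu_E\cdot e$ on $K$. If some $P_i=E$, take all $u_j=e^*$ and apply (5). If $\nu_E=0$, take all $u_j=0$. In the remaining case $E_z>0$, no $P_i$ equals $E$, and $\hat n(e^*)=\nu_E/|\nu_E|$.

Consider the compact set
$$Z=\{\hat n\in\overline{\mathcal N}:f_{P_i}\ge0\text{ for all }i\}.$$
By (1), $f_{P+sm}\ge f_P+cs$ for some $c>0$. Also $f_{P+sm}\to f_P$ uniformly as $s\downarrow0$. Hence $\{f_P\ge0\}=\bigcap_{s>0}\overline{\mathcal G_{P+sm}}$, and $Z$ is convex by Lemma 2.

We claim that $\hat n(e^*)\in Z$. Otherwise, separate $\nu_E$ from the closed cone over $Z$ and add a small multiple of $m$ to the separating vector. This gives $b$ with $b\cdot\hat n<0$ on $Z$ and $b\cdot\nu_E>0$. By (1),
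$$d(E+\varepsilon b,y)\ge d(E,y)-\varepsilon\, b\cdot n(y-E).$$
Thus moving $E$ to $E+\varepsilon b$ preserves the test wherever $b\cdot\hat n\le0$. The compact set $\overline{\mathcal N}\cap\{b\cdot\hat n\ge0\}$ misses $Z$, so $\min_if_{P_i}$ is bounded above on it by a negative constant. The test is therefore preserved there too when $\varepsilon$ is small. Now (5) gives $b\cdot\nu_E\le0$, a contradiction.

In particular $e^*_z\le0$. If $e^*_z=0$, take all $u_i=e^*$. Horizontal translations preserve $W$, so (4) follows from (5).

If $e^*_z<0$, let $y^*=E+te^*\in\mathcal T$ be the landing point. Dilations about $y^*$ preserve $W$, so
$$\nu_E\cdot e^*+\sum_i\nu_i\cdot\frac{y^*-P_i}{t}\le0.\tag{6}$$
By the claim, $f_{P_i}(y^*)\ge0$ for every $i$. If $f_{P_i}(y^*)=0$, take $u_i=(y^*-P_i)/t$, which lies in $K$.

If $f_{P_i}(y^*)>0$, then the other pursuers pass the test without $P_i$. To see this, note that $\hat n(e^*)$ lies in the closure of every $\mathcal G_{P_j}$, by Lemma 1. If the open convex sets $\mathcal G_{P_j}$ with $j\ne i$ had a common point, they would have common points arbitrarily near $\hat n(e^*)$. Such points would also lie in $\mathcal G_{P_i}$, contrary to $X\in W$.

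So moving this $P_i$ alone in the direction $P_i-y^*$ keeps the state in $W$, and (5) gives $\nu_i\cdot(y^*-P_i)\ge0$. Taking $u_i=0$ for all such pursuers, we obtain (4) from (6).

*The coalition number.* In both cases, a team wins exactly when the planar convex sets $\mathcal G_{P_i}$ have no common point. Helly's theorem gives $\kappa(K)\le3$.

For the reverse inequality, take a triangle $p_1p_2p_3$ in $\operatorname{int}D$ with $p_0$ in its interior. Put $E=-v(p_0)$ and $P_j=-v(p_j)$. Each $f_{P_j}$ vanishes at $0$ with gradient $p_j-p_0$. Any two are simultaneously positive somewhere near $0$, so every pair loses. All three are nowhere simultaneously positive near $0$, and hence nowhere at all, by convexity. So the triple wins. ∎

Thus, under (MTW), the pursuer winning subspace of any team is the union of those of its coalitions of size at most three, as in [3].

### B. When No Fixed Number Suffices

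In this subsection (MTW) fails. Then there are $p_0\in\operatorname{int}D$ and an orthonormal basis $\xi,\zeta$ of $\mathcal T$ such that $\partial_\zeta^2a(p_0,\xi)>0$. For small $r>0$ put
$$p_{1,2}=p_0\pm r\zeta,\qquad p_{3,4}=p_0\pm r\xi,$$
$$v_j=v(p_j)\quad(0\le j\le4),\qquad v_5=(1+r)v_0.$$
Then
$$a(p_1,\xi)+a(p_2,\xi)>2a(p_0,\xi).\tag{7}$$

The evader starts at $E=-v_0$, one time unit from the origin. We write
$$F_j(y)=\gamma(v_j+y)-\gamma(v_0+y),\qquad \psi=\sqrt\eta.$$
The letters $c$ and $C$ denote positive constants independent of $\eta$, which may change from line to line.

**Lemma 4** (Five sites). *One can fix $r$ and $M>0$ so that (7) holds and, for all small $\eta$, pursuers at*
$$S_j=-(1-M\eta)v_j\quad(j=1,2),\qquad S_j=-(1+\psi)v_j\quad(j=3,4,5)$$
*pass the ES test with margin $\eta$.*

*Proof.* For $1\le j\le4$ we have $F_j(0)=0$. The four gradients at $0$ are $\pm r\zeta$ and $\pm r\xi$, and $\|\nabla^2F_j\|=O(r)$. So there is $\delta>0$, independent of $r$, such that $\min_jF_j(y)\le-r|y|/2$ for $|y|\le\delta$.

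Write $v_j=v_0+rw_j+O(r^2)$. Then $w_2=-w_1$, $w_4=-w_3$ and $w_5=v_0$, and the vectors $w_1,w_3$ span $n(v_0)^\perp$. Hence $\min_j\hat n\cdot w_j<0$ for every unit vector $\hat n\ne\hat n(v_0)$. As $r\to0$, the function $F_j(y)/r$ tends to $n(v_0+y)\cdot w_j$ uniformly on $\mathcal T$. For $|y|\ge\delta$, the normal $\hat n(v_0+y)$ stays away from $\hat n(v_0)$. We can therefore fix $r$ so that
$$\min_jF_j(y)\le-c\min(1,|y|)\quad\text{on }\mathcal T.\tag{8}$$

Once $M\eta\le\psi$, we have $|f_{S_j}-F_j|\le C\psi$ with $C$ independent of $M$. By (8) there is $C_1$, also independent of $M$, such that $\min_jf_{S_j}\le-\psi\le-\eta$ for $|y|\ge C_1\psi$.

For $|y|\le C_1\psi$, the linear terms of $F_1$ and $F_2$ cancel, so $F_1+F_2\le C_2\eta$. Moreover $f_{S_j}\le F_j-M\eta/2$ for $j=1,2$, because $n(x)\cdot v_j\ge1/2$ for $x$ near $v_j$. Taking $M=C_2+2$ finishes the proof. ∎

Fix these values of $r$ and $M$. The evader's strategy is to dive towards the origin and swerve at the last moment. By (7), a pursuer that stays too close to its own straight course cannot follow the swerve. A pursuer that has strayed too far cannot return in time. So each pursuer covers only one scale of swerves.

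**Lemma 5** (Late swerve). *For every $\Lambda>0$ there is $c>0$ such that the following holds for all small $\eta$. Suppose there are at most $c\log(1/\eta)$ pursuers, each starting at $-v_1$, at $-v_2$, or at a point $P$ with $d(P,0)\ge1+\psi$. Then the evader can reach $\mathcal T$ before time $2$ while keeping Euclidean distance more than $\Lambda\eta$ from all of them.*

*Proof.* Call the three kinds of pursuer type 1, type 2 and distant. Put $n_j=n(v_j)$.

*The dive.* Until time $1-\psi$, the evader follows $E(t)=-(1-t)v_0$. By (1), a pursuer of type $j$ satisfies
$$-n_j\cdot P(t)\ge1-t.\tag{9}$$
On the other hand, $-n_j\cdot E(t)=(1-t)\,n_j\cdot v_0$, and $n_j\cdot v_0<1$. A distant pursuer satisfies $d(P(t),0)-d(E(t),0)\ge\psi$. Every pursuer therefore stays at distance at least $c\psi>\Lambda\eta$ during the dive.

*The swerve.* Let $y(s)=s\xi+bs^2\zeta$. For $j=1,2$,
$$F_j(y(s))=\Big(\pm rb+\tfrac12\big[a(p_j,\xi)-a(p_0,\xi)\big]\Big)s^2+O(s^3).$$
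By (7), we can choose $b$ so that both coefficients equal the same number $2\lambda>0$.

At time $1-\psi$, the evader observes the pursuers and chooses
$$s\in I=[\psi^{1/3},\psi^{1/6}].$$
It then flies straight to $\psi y(s)$, which takes time $\psi\gamma(v_0+y(s))$. Uniformly on $I$, we have $s\to0$ and $\psi/s^2\to0$ as $\eta\to0$.

Write a pursuer's position at time $1-\psi$ as $-\psi x$. If it can come within $\Lambda\eta$ of the evader during the swerve, the triangle inequality gives
$$\gamma(x+y(s))\le\gamma(v_0+y(s))+C\psi.\tag{10}$$
Say that the pursuer *blocks* $s$ if (10) holds. A distant pursuer has $\gamma(x)\ge2$ and blocks no $s\in I$.

For a pursuer of type $j$, put $h=x-v_j$. Then $n_j\cdot h\ge0$ by (9). We show that if this pursuer blocks $s\in I$, then
$$s/C\le|h|\le Cs.\tag{11}$$

For the first inequality, (1) gives
$$\gamma(x+y(s))\ge\gamma(v_j+y(s))+n(v_j+y(s))\cdot h\ge\gamma(v_j+y(s))-Cs|h|.$$
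Together with (10), this yields $Cs|h|\ge F_j(y(s))-C\psi\ge\lambda s^2$.

For the second, let $Y=x+y(s)$. Since $p_j\cdot\xi=p_0\cdot\xi$, we obtain from (1) and (10) that
$$1+s\,p_0\cdot\xi-Cs^2\le n_j\cdot Y\le\gamma(Y)\le1+s\,p_0\cdot\xi+Cs^2.$$
Thus $\gamma(Y)=1+O(s)$, and the point $v=Y/\gamma(Y)\in\partial K$ satisfies $1-n_j\cdot v\le Cs^2$. Positive curvature gives $1-n_j\cdot v\ge c|v-v_j|^2$ on $\partial K$. So $|v-v_j|\le Cs$, and hence $|h|\le Cs$.

By (11), the values of $\log s$ blocked by one pursuer lie in an interval of bounded length. The interval $\log I$ has length $\frac1{12}\log(1/\eta)$. If the constant in the statement is small enough, some $s\in I$ is unblocked, and the evader chooses it. ∎

To show that a large team does win, we need a quantitative form of Pshenichnyi's encirclement argument [15]. Since $\partial K$ is smooth, there is $\varrho>0$ such that every point of $K$ lies in a closed ball of radius $\varrho$ contained in $K$.

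**Lemma 6** (Encirclement). *Suppose $k$ pursuers are within Euclidean distance $R$ of the evader, and their convex hull contains the ball of radius $\rho$ about it. Then they can capture it within time $kR^2/(\varrho\rho)$.*

*Proof.* Let $w_i\neq0$ be the initial value of $P_i-E$. Against the control $e$, pursuer $i$ uses $e-\mu_i(e)w_i$, where $\mu_i(e)\ge0$ is the largest value for which this velocity lies in $K$. Then $P_i-E=\ell_iw_i$, with $\ell_i(0)=1$ and $\dot\ell_i=-\mu_i(e)$.

Let $e$ lie in a ball of radius $\varrho$ and center $o$ inside $K$, and put $\sigma=|e-o|$. Some $i$ satisfies $(e-o)\cdot w_i\ge\rho\sigma$. For $\mu=\varrho\rho/R^2$,
$$|e-o-\mu w_i|^2\le\sigma^2-2\mu\rho\sigma+\mu^2R^2\le\varrho^2.$$
The last inequality holds at $\sigma=0$ and $\sigma=\varrho$, and hence between them by convexity. So $\sum_i\ell_i$ decreases at rate at least $\mu$, and some $\ell_i$ vanishes by time $k/\mu$. ∎

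**Theorem 2** (Unbounded coalitions). *Suppose (MTW) fails. There are an initial position $E$ and constants $c,C>0$ such that, for every small $\eta>0$, some team at distinct positions above $\mathcal T$ has the following properties.*

1. *Five of its members pass the ES test with margin $\eta$.*
2. *It has at most $C\eta^{-2}$ members and can force capture strictly above $\mathcal T$.*
3. *Every coalition of at most $c\log(1/\eta)$ members loses, even if its members are given capture radius $\eta$ and the larger velocity set $(1+\eta)K$.*

*In particular, $\kappa(K)=\infty$, and some teams pass the ES test but lose.*

*Proof.* Let $E=-v_0$. The team has three parts. The first consists of five pursuers at the sites $S_j$, which gives property 1.

The second consists of four pursuers at the vertices of a large fixed tetrahedron above $\mathcal T$. It contains $E$ in its interior, and each vertex satisfies $d(P,0)\ge2$. By Lemma 6, these pursuers end the game within a time independent of $\eta$. So the evader stays in a fixed ball $B$ until the game ends.

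For the third part, let $H=\varepsilon\eta$ and $g=\varepsilon H$, where $\varepsilon>0$ is a small constant. Call a point of $g\mathbb Z^3$ a *station* if it is within $3g$ of $B\cap\{x_z=H\}$. There are $O(\eta^{-2})$ stations. Applying Lemma 4 at the projection of a station $x$ gives a site $S_j$ with
$$d(S_j,x)\le d(E,x)-\eta+CH.$$
Here and in the next paragraph, $C$ is also independent of $\varepsilon$. For each station, place one pursuer within distance $H$ of this site, keeping all positions distinct. That pursuer flies to its station and waits.

Suppose the evader reaches height $H$ uncaptured, at a point $x'\in B$. This takes time at least $d(E,x')$. Every station within $3g$ of $x'$ is occupied by time $d(E,x')-\eta+CH$, which is earlier when $\varepsilon$ is small. There are at most $7^3$ such stations, and their convex hull contains the ball of radius $g$ about $x'$. By Lemma 6, their occupants capture the evader before it descends by more than $Cg$. For small $\varepsilon$ we have $Cg<H$. This proves property 2.

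Every member starts within $C\eta$ of a point $\hat P(0)$ allowed in Lemma 5. If it moves with velocities in $(1+\eta)K$, then
$$\hat P(t)=\hat P(0)+\frac{P(t)-P(0)}{1+\eta}$$
has velocities in $K$ and stays within $C\eta$ of $P(t)$ for $t\le2$. The evader applies Lemma 5 to these virtual pursuers with a sufficiently large $\Lambda$. This proves property 3. ∎

Theorems 1 and 2 together solve Problem 1: the ES test decides the game for all teams if and only if $\kappa(K)<\infty$, if and only if $\kappa(K)=3$, if and only if (MTW) holds.

### C. Applications to Wind and to Reversible Motion

**Theorem 3** (Constant wind). *Let $K$ be the unit ball translated by a vector $w$ with $|w|<1$. Then $\kappa(K)=\infty$ if $w_z<0$, and $\kappa(K)=3$ if $w_z\ge0$. If $w_z>0$, then $\kappa=3$ also for every velocity set satisfying Assumption 1 whose function $\gamma$ is sufficiently $C^4$-close to that of $K$ on the unit sphere.*

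*Proof.* On $\partial K$ we have $\hat n(v)=v-w$, so $\mathcal N=\{\hat n_z<-w_z\}$. If $w_z<0$, this cap is larger than a hemisphere. Then (MTW) fails by Lemma 2, and Theorem 2 applies.

Expanding (2) shows that $\mathcal G_P$ is the part of $\mathcal N$ where
$$\hat n\cdot\big(2q-|q|^2e_z\big)>|q|^2w_z.$$
For $w_z\ge0$, this inequality defines a cap no larger than a hemisphere. So (MTW) holds by Lemma 1, and Theorem 1 applies.

For the last assertion, consider a general velocity set and put $q=s\omega$ with $|\omega|=1$ and $s>0$ small. By Taylor's formula, (2) is equivalent to
$$\hat n\cdot\omega>\frac s2J(\hat n,\omega)+O(s^2),\qquad J=v_z\,\frac{\omega^{\mathsf T}\nabla^2\gamma(v)\,\omega}{|n(v)|}.$$
Here $v\in\partial K$ is the point with normal $\hat n$. The remainder is uniform on the whole sphere, together with its first two derivatives.

The boundary curve is thus a small graph over the great circle $\hat n\cdot\omega=0$. Its geodesic curvature is
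$$\frac s2\,(J''+J)+O(s^2),$$
where primes denote arclength derivatives along that circle. For the translated ball, $J=\hat n_z+w_z$ on the circle, so $J''+J=w_z$.

The quantity $J''+J$ depends continuously on the derivatives of $\gamma$ up to order four, and the set of pairs $\hat n\perp\omega$ is compact. If $w_z>0$, it therefore stays uniformly positive under small $C^4$ perturbations. The curvatures are then positive for all small $s$, and (MTW) follows from the remark after Lemma 1. ∎

So (MTW) holds for many bodies that are not ellipsoids. The next theorem shows that all of them are asymmetric.

**Theorem 4** (Reversible motion). *Suppose $K=-K$. Then $\kappa(K)=3$ if $K$ is an ellipsoid. Otherwise $\kappa(K)=\infty$, and all conclusions of Theorem 2 hold.*

*Proof.* A centered ellipsoid becomes the unit ball under a linear map preserving the upper half-space. Such a map does not change $\kappa$, so Theorem 3 gives $\kappa(K)=3$.

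Conversely, suppose (MTW) holds. By symmetry, $\overline{\mathcal N}\cup(-\overline{\mathcal N})$ is the whole sphere. By Lemma 2, $\mathcal N$ is convex and contained in a hemisphere, so it is that hemisphere. In the coordinates of Lemma 3, the lower half of $K$ is half of a ball centered on $\mathcal T$. Symmetry forces the center to be $0$ and $K$ to be the whole ball. Thus (MTW) fails for every symmetric $K$ other than an ellipsoid. ∎

## V. CONCLUSION

For identical players with a smooth, positively curved velocity set, and pursuers starting on or above the target plane, the coalition number is either three or infinite. One curvature inequality decides which. The same inequality decides whether the evasion space gives the barrier. The Euclidean construction of [3] lies exactly at the threshold: it survives an updraft, but fails under an arbitrarily weak downdraft and under every origin-symmetric, non-ellipsoidal deformation within this class.

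When the inequality fails, we have not determined the true barrier. In the examples of Theorem 2, the smallest winning coalition has between $c\log(1/\eta)$ and $C\eta^{-2}$ members, and its exact order remains open. Nonsmooth velocity sets are also left open, as is the sufficiency of three pursuers when some start below the plane.
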